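# Electrical Flow Length Determines the Robustness of Event-Triggered Consensus to Nonreciprocal Link Uncertainties, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much dynamic link uncertainty an event-triggered consensus network can tolerate. The network consists of $N$ integrators on a connected undirected weighted graph. The two directions of each link carry independent multiplicative uncertainties of $\mathcal L_2$ gain at most $\delta$. We show that the robustness margin equals $1/\kappa$ up to factors of order $\ln^2N$, where $\kappa$ is the largest mean number of hops made by a unit electrical current between two nodes. Below this range, the standard event-triggered protocol with a sufficiently small threshold reaches consensus without Zeno behavior, even under time-varying uncertainties. Above it, a single time-invariant uncertainty prevents consensus whatever signals the agents broadcast over the given links. The same bounds hold for identical stabilizable linear agents with state measurements, a sufficiently large coupling gain, and an eigenvalue on the imaginary axis. The Laplacian eigenratio does not determine the margin, but on unweighted graphs of bounded degree the continuous protocol has a size-independent margin if and only if the eigenratio is bounded.

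## I. Introduction

Event-triggered consensus protocols let an agent broadcast only when its last message has become too inaccurate [1]. Zhang, Lv and Li [2] observed that the resulting sampling error obeys an $\mathcal L_2$ gain bound, so that triggering and frequency-domain uncertainties can be treated in one small-gain argument; see also [3]. For uncertain link weights $a_{ij}(1+\Delta_{ij})$, their Theorem 5 certifies uncertainties of gain less than $(1+\chi^2)^{-1/2}$, where $\chi=\lambda_N/\lambda_2$ is the Laplacian eigenratio. They infer that robustness deteriorates with $\chi$, and leave general linear agents as an open problem.

The eigenratio also appears in robustness conditions for continuous communication [4], [5], and effective resistance governs the perturbation of an individual undirected edge [6]. Tegling, Bamieh and Sandberg [7] showed that high-order consensus loses stability in growing networks whose algebraic connectivity tends to zero. Barkai and Morărescu [8] study how network perturbations alter the agreement trajectory. To our knowledge, the margin against simultaneous independent dynamic perturbations of all links has not been determined on general graphs.

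Two special cases are benign. Memoryless link gains that stay in a compact subset of $(0,\infty)$ never destroy continuous consensus [9]. Neither do dynamic uncertainties of gain less than one that are *reciprocal*, meaning $\Delta_{ij}=\Delta_{ji}$ (Remark 1). The incidence-matrix factorization used in [2] requires reciprocity. However, the two directions of a link end at different receivers, and their unmodeled dynamics need not agree.

This paper determines the margin without reciprocity, up to logarithmic factors, on every connected undirected weighted graph. Regard the weights as conductances, send a unit current between two nodes, and add up the absolute currents in all edges. Let $\kappa$ be the largest such sum and let $\ell=1+\ln N$. We prove that

$$\frac{1}{7\ell^2\kappa}\ \le\ \text{robustness margin}\ \le\ \frac{100\ell^2}{\kappa}.$$

The lower bound is achieved by the protocol of [2] against time-varying uncertainties. The upper bound uses only time-invariant uncertainties, and it holds even if the broadcast signals are chosen centrally with full knowledge of the uncertainty. Thus no redesign of the trigger, the hold or the broadcast signal can gain more than a polylogarithmic factor. We also determine when the margin of the continuous protocol is independent of the network size on unweighted graphs of bounded degree.

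The quantity $\kappa$ comes from the study of electrical routing [10], [11]. Our lower bound uses Rota's martingale argument [12] and Stein's complex interpolation [13]. Our upper bound combines Howard's policy improvement [14], the principle that absence of complex zeros limits sensitivities [15], and Markov's polynomial inequality, used as in [16]. The result on the eigenratio uses Maz'ya's truncation [17] and a distance-based reweighting of the kind used for biased random walks [18].

Section II collects preliminaries. Section III proves the lower bound, and Section IV proves the limitations. Section V treats general linear agents, Section VI gives examples, and Section VII concludes the paper.

*Notations:* $\jmath$ is the imaginary unit, $\mathbf 1$ is the all-ones vector, $b_u$ is the $u$-th coordinate vector, and $M=I-\frac1N\mathbf 1\mathbf 1^T$. Transposes are taken without conjugation. The Euclidean norm is $|\cdot|$, and $\tilde y$ is the Laplace transform of $y$. Throughout, $N\ge2$ and $\ell=1+\ln N$.

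## II. Mathematical Preliminaries

### A. Operators and Transfer Functions

Let $\mathcal H_\infty$ denote the bounded holomorphic functions on $\operatorname{Re}s>0$ that are real for real $s$, and let $\mathcal{RH}_\infty$ denote the rational ones. Each $\Delta\in\mathcal H_\infty$ defines a causal time-invariant operator on $\mathcal L_2[0,\infty)$ of norm $\|\Delta\|_\infty$. Causal operators extend to locally square-integrable signals.

If $y$ is bounded, then $\widetilde{\Delta y}(s)=\Delta(s)\tilde y(s)$ for $\operatorname{Re}s>0$, as one sees by splitting $y$ over unit intervals. If also $y(t)\to0$, dominated convergence gives

$$(\operatorname{Re}s)\,|\tilde y(s)|\to0\quad\text{as }\operatorname{Re}s\downarrow0. \tag{1}$$

**Lemma 1.** Let $Z$ be a finite set of complex numbers of modulus less than $\delta$.

(a) For each real $\omega\ne0$ and each $z\in Z$, some $\Delta\in\mathcal{RH}_\infty$ satisfies $\|\Delta\|_\infty\le\delta$ and $\Delta(\jmath\omega)=z$.

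(b) There is a sequence $s_k\to0$ on a ray in the open right half-plane such that, for each $z\in Z$, some $\Delta\in\mathcal H_\infty$ satisfies $\|\Delta\|_\infty\le\delta$ and $\Delta(s_k)=z$ for all $k$.

*Proof.* For (a), take a constant if $z$ is real, and $\pm|z|(a-s)/(a+s)$ with a suitable $a>0$ otherwise. For (b), let $\tau>0$, $0<\theta<\pi/2$, $s_k=\exp(-2\pi k/\tau+\jmath\theta)$, and

$$\Delta(s)=\frac{\operatorname{Re}z}{\cosh\tau\theta}\cos(\tau\log s)+\frac{\operatorname{Im}z}{\sinh\tau\theta}\sin(\tau\log s).$$

Then $\Delta(s_k)=z$. Moreover, $\Delta(s)=c\cos(\tau\log s-\varphi)$ with $\varphi$ real and $0\le c\le|z|/\sinh\tau\theta$. Hence $\|\Delta\|_\infty\le|z|\cosh(\tau\pi/2)/\sinh\tau\theta$. Take $\tau$ large, and then $\theta$ close to $\pi/2$. ∎

### B. Classical Inequalities

**Lemma 2.** The following statements hold.

(a) (Doob [19]) A finite nonnegative martingale $(Y_k)$ with mean $c$ satisfies $\mathbb P(\max_kY_k\ge y)\le c/y$ for $y>0$.

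(b) (Two-constants theorem [20]) Let $\Phi$ be entire, with $|\Phi|\le c_1$ on the positive real axis and $|\Phi|\le c_2$ on the closed first quadrant. Then $|\Phi(\mathrm e^{\jmath\theta})|\le c_1^{1-2\theta/\pi}c_2^{2\theta/\pi}$ for $0\le\theta\le\pi/2$.

(c) (Markov [21]) A real polynomial $Q$ of degree at most $n$ with $|Q|\le1$ on $[0,a]$ satisfies $|Q'(0)|\le2n^2/a$.

(d) (Vesentini [20]) The logarithm of the spectral radius of a holomorphic matrix function of one complex variable is subharmonic.

### C. Graph Theory

**Assumption 1.** The graph is undirected and connected, with weights $a_{ij}=a_{ji}>0$ on edges and $a_{ij}=0$ otherwise.

This assumption holds throughout. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and pseudoinverse $L^+$. Let $d_{\max}=\max_i\sum_ja_{ij}$, let $a_{\min}$ be the smallest edge weight, and let $D$ be the diameter in hops. Recall that $d_{\max}\le\lambda_N\le2d_{\max}$.

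For $y=(y_1,\dots,y_N)$ with entries in a normed space, put

$$g_i(y)=\sum_ja_{ij}\|y_i-y_j\|,\qquad F(y)=\frac12\sum_ig_i(y).$$

**Definition 1.** The *electrical flow length* of the graph is

$$\kappa=\max_{u,v}F\big(L^+(b_u-b_v)\big).$$

**Lemma 3.** We have $D\le\kappa\le N-1$, and $\kappa=D$ on trees. For $y$ with entries in any normed space,

$$F(y)\le\kappa\sum_i\|(Ly)_i\|,\qquad F(y)\le d_{\max}\sum_i\|y_i\|. \tag{2}$$

*Proof.* The unit current from $u$ to $v$ has potential $L^+(b_u-b_v)$. It flows from higher to lower potential, so it is a convex combination of simple paths from $u$ to $v$ that follow its direction. Its $F$-value is the mean length of these paths. This proves the first two claims.

The entries of $Ly$ sum to zero, so $My=\sum_uL^+(b_u-b_1)(Ly)_u$. The triangle inequality now gives the first bound in (2), and it gives the second directly. ∎

## III. Robust Consensus via Event-Triggered Protocols

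Consider the network

$$\dot x_i=-\beta\sum_ja_{ij}(I+\Delta_{ij})(\hat x_i-\hat x_j),\qquad i=1,\dots,N, \tag{3}$$

where $\beta>0$ and $\hat x_i$ is the locally bounded signal broadcast by agent $i$. There is one uncertainty for each *ordered* pair of neighbors. We write $\Delta\in\mathbf\Delta_{\rm TV}(\delta)$ if all $\Delta_{ij}$ are causal linear operators on $\mathcal L_2$ of norm at most $\delta$. We write $\Delta\in\mathbf\Delta_{\rm TI}(\delta)$ if, in addition, they belong to $\mathcal H_\infty$.

**Definition 2.** The network *reaches consensus* if $Mx(t)\to0$ and $M\hat x(t)\to0$.

The *continuous protocol* is $\hat x=x$. In the *event-triggered protocol* of [2], agent $i$ sets $\hat x_i=x_i$ at time zero and whenever

$$f_i=e_i^2-\alpha\sum_ja_{ij}(\hat x_i-\hat x_j)^2-\mu\mathrm e^{-\nu t}\ge0,\qquad e_i=\hat x_i-x_i, \tag{4}$$

and holds $\hat x_i$ constant otherwise. Here $\alpha,\mu,\nu>0$. Updates at one instant continue until all $f_i<0$, which takes at most one update per agent. Summing the inequalities $f_i\le0$ gives

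$$|e(t)|\le\sqrt{2\alpha\lambda_N}\,|M\hat x(t)|+\sqrt{N\mu}\,\mathrm e^{-\nu t/2}. \tag{5}$$

Hence, if $2\alpha\lambda_N<1$, the second limit in Definition 2 follows from the first.

We will measure signals by the *sum* of their $\mathcal L_2$ norms over the nodes. The next lemma bounds the sensitivity function in this norm, independently of the weights.

**Lemma 4.** Let $S(s)=s(sI+\beta L)^{-1}$. Then $\sum_i\|S_{iu}\|_\infty\le3\ell^2$ for every node $u$.

*Proof.* By scaling the frequency, assume $\beta=1$. Put $k_\zeta(i)=(\mathrm e^{-\zeta L})_{iu}$, and fix positive times $t_1,\dots,t_N$.

Let $X_t$ be the Markov chain with generator $-L$ and uniform initial law. Since $L$ is symmetric,

$$Y_t:=k_t(X_t)=\mathbb P(X_0=u\mid X_r,\ r\ge t).$$

Thus $Y_t$ is a martingale in reversed time, with values in $[0,1]$ and mean $1/N$. By Lemma 2(a), $Y^*=\max_iY_{t_i/2}$ satisfies

$$\mathbb EY^*\le\int_0^1\min\{1,(Ny)^{-1}\}\,dy=\ell/N.$$

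Since $k_{t_i}(i)=\mathbb E[Y_{t_i/2}\mid X_0=i]$, we obtain

$$\sum_ik_{t_i}(i)\le N\,\mathbb EY^*\le\ell. \tag{6}$$

Now take complex numbers $c_i$ of modulus one and let $\Phi(\zeta)=\sum_ic_ik_{t_i\zeta}(i)$. Inequality (6) holds for all choices of times, so $|\Phi|\le\ell$ on the positive axis. Also $|\Phi|\le N$ for $\operatorname{Re}\zeta\ge0$. With $\theta=\pi/(2\ell)$, Lemma 2(b) gives $|\Phi(\mathrm e^{\jmath\theta})|\le\ell N^{1/\ell}\le3\ell$. As the $c_i$ and $t_i$ are arbitrary,

$$\sum_i\sup_{t>0}|k_{t\mathrm e^{\jmath\theta}}(i)|\le3\ell.$$

For $\omega<0$, diagonalizing $L$ shows that

$$S_{iu}(\jmath\omega)=\jmath\omega\mathrm e^{\jmath\theta}\int_0^\infty\exp(-\jmath\omega\mathrm e^{\jmath\theta}t)\,k_{t\mathrm e^{\jmath\theta}}(i)\,dt.$$

The exponential has modulus $\exp(-|\omega|t\sin\theta)$, and $\sin\theta\ge1/\ell$. Therefore $|S_{iu}(\jmath\omega)|\le\ell\sup_t|k_{t\mathrm e^{\jmath\theta}}(i)|$. Positive frequencies follow by conjugation. Summing over $i$ completes the proof. ∎

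**Theorem 1.** Let $\beta,\mu,\nu>0$ be arbitrary, and suppose that $\alpha>0$ and $\delta$ satisfy

$$7\ell^2\Big(\kappa\delta+d_{\max}\sqrt{\alpha/a_{\min}}\Big)\le1 \tag{7}$$

or

$$\delta\sqrt{2\chi}+\sqrt{2\alpha\lambda_N}<1. \tag{8}$$

Then, for every $\Delta\in\mathbf\Delta_{\rm TV}(\delta)$ and every initial state, the event-triggered network (3), (4) reaches consensus without Zeno behavior.

*Proof.* By causality, the solution is defined event by event up to the first accumulation time $T^*\le\infty$. Fix $T<T^*$, and take all signal norms in $\mathcal L_2[0,T]$. Put $v_i=-\sum_ja_{ij}\Delta_{ij}(\hat x_i-\hat x_j)$. Then $\dot x=-\beta L(x+e)+\beta v$, so

$$\hat x=x^0+x^v+Se,\qquad x^0=\mathrm e^{-\beta Lt}x(0),\qquad x^v=\beta(sI+\beta L)^{-1}v. \tag{9}$$

Suppose that (7) holds. Causality and (4) give

$$\|v_i\|\le\delta g_i(\hat x),\qquad\|e_i\|\le\sqrt{\alpha/a_{\min}}\,g_i(\hat x)+\sqrt{\mu/\nu}.$$

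Since $Lx^v=(I-S)v$, Lemmas 3 and 4 yield

$$F(x^v)\le\kappa(1+3\ell^2)\sum_i\|v_i\|,\qquad F(Se)\le3\ell^2d_{\max}\sum_i\|e_i\|.$$

We have $\sum_ig_i=2F$ and $2(1+3\ell^2)\le6.7\ell^2$. Thus (7) and (9) imply

$$F(\hat x)\le0.96\,F(\hat x)+F(x^0)+3\ell^2d_{\max}N\sqrt{\mu/\nu}. \tag{10}$$

The term $F(x^0)$ is bounded independently of $T$. Hence so are $F(\hat x)$ and, by connectedness, $\|M\hat x\|$.

Suppose instead that (8) holds, and put $W=\|L^{1/2}\hat x\|$. The Cauchy–Schwarz inequality gives $\|v\|\le\delta\sqrt{2d_{\max}}\,W$, and (4) gives $\|e\|\le\sqrt{2\alpha}\,W+\sqrt{N\mu/\nu}$. The operators $\beta L^{1/2}(sI+\beta L)^{-1}$ and $L^{1/2}S$ have norms at most $\lambda_2^{-1/2}$ and $\lambda_N^{1/2}$. By (9),

$$W\le\big(\delta\sqrt{2\chi}+\sqrt{2\alpha\lambda_N}\big)W+c,$$

with $c$ independent of $T$. Again $\|M\hat x\|$ is bounded.

In both cases $M\hat x$, $e$, $Mx$ and $\dot x$ belong to $\mathcal L_2[0,T^*)$. If $T^*$ were finite, any two consecutive events $t<t'$ of agent $i$ would satisfy

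$$\mu\mathrm e^{-\nu T^*}\le|x_i(t')-x_i(t)|^2\le(t'-t)\|\dot x_i\|^2_{\mathcal L_2[0,T^*)},$$

which rules out accumulation. Hence $T^*=\infty$. Since $Mx$ and its derivative are in $\mathcal L_2$, we have $Mx(t)\to0$. Each of (7) and (8) implies $2\alpha\lambda_N<1$, so $M\hat x(t)\to0$ by (5). ∎

**Remark 1.** The estimates use only the inequalities $f_i\le0$, so they also apply to the continuous protocol, with $\alpha=0$. For that protocol and reciprocal uncertainties, multiplying (3) by $x_i$, summing and integrating gives $\beta(1-\delta)\|L^{1/2}x\|^2\le\frac12|x(0)|^2$. Every $\delta<1$ is then tolerated on every graph. The limitations below are caused by the loss of reciprocity.

## IV. Fundamental Limits on the Robustness Margin

For complex numbers $z=(z_{ij})$ indexed by ordered pairs of neighbors, put $|z|_\infty=\max|z_{ij}|$ and

$$(L_zy)_i=\sum_ja_{ij}(1+z_{ij})(y_i-y_j).$$

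### A. A Limit for Arbitrary Broadcast Signals

We first show that a small complex perturbation makes one component of the disagreement insensitive to all broadcasts.

**Lemma 5.** If $\delta>100\ell^2/\kappa$, there exist $z$ with $|z|_\infty<\delta$ and $p\in\mathbb C^N$ such that

$$p\ne0,\qquad p^T\mathbf 1=0,\qquad p^TL_z=0. \tag{11}$$

*Proof.* If $\delta>1$, take all $z_{ij}=-1$. Let $\delta\le1$, and suppose that (11) has no solution with $|z|_\infty<\delta$. We show that $\kappa\delta\le100\ell^2$. If $\delta<20/N$, this follows from $\kappa<N$, so assume $\delta\ge20/N$.

*Step 1: The stationary vector is holomorphic and bounded.* Let $|z|_\infty<\delta$. Multiplication by $\mathbf 1$ shows that any nonzero left null vector of $L_z+\frac1N\mathbf 1\mathbf 1^T$ satisfies (11). This matrix is therefore invertible, and

$$q(z)^T=\tfrac1N\mathbf 1^T\big(L_z+\tfrac1N\mathbf 1\mathbf 1^T\big)^{-1}$$

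is holomorphic. It satisfies $q^T\mathbf 1=1$, $q^TL_z=0$ and $q(0)=\mathbf 1/N$.

Let $|z|_\infty\le\delta/3$ and let $\eta$ be complex with $|\eta|\le\delta/3$. Multiplying row $u$ of $L_z$ by $1+\eta$ gives a matrix $L_{z'}$ with $|z'|_\infty\le2\delta/3+\delta^2/9<\delta$. Dividing the $u$-th entry of $q(z)$ by $1+\eta$ gives a nonzero left null vector of $L_{z'}$. The sum of its entries is

$$\frac{1+\eta(1-q_u(z))}{1+\eta}.$$

This cannot vanish for any such $\eta$, so

$$|1-q_u(z)|<3/\delta\qquad\text{whenever }|z|_\infty\le\delta/3. \tag{12}$$

*Step 2: A direction of large sensitivity.* By Definition 1 and the triangle inequality, there is a node $u$ for which $h=L^+b_u$ satisfies $2F(h)\ge\kappa$. Put $\sigma_{ij}=\operatorname{sign}(h_i-h_j)$. For a complex scalar $\zeta$,

$$L_{\zeta\sigma}h=b_u-\tfrac1N\mathbf 1+\zeta g(h).$$

For $|\zeta|<\delta$, multiplication by $Nq(\zeta\sigma)^T$ gives

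$$\Psi(\zeta):=1-Nq_u(\zeta\sigma)=N\zeta\sum_iq_i(\zeta\sigma)g_i(h). \tag{13}$$

For real $\zeta\in[0,\delta/3]$, the matrix $L_{\zeta\sigma}$ is the Laplacian of a strongly connected digraph with positive weights. Hence $q(\zeta\sigma)$ is a probability vector. The first expression in (13) is then at most one, and the second is nonnegative. Together with (12), this gives

$$\Psi'(0)=2F(h)\ge\kappa,\qquad0\le\Psi\le1\ \text{ on }[0,\delta/3],$$

$$|\Psi(\zeta)|\le5N/\delta\le N^2/4\qquad\text{for }|\zeta|\le\delta/3.$$

*Step 3: Polynomial approximation.* Let $Q$ be the Taylor polynomial of $\Psi$ at zero of degree $n=\lfloor2\log_2N\rfloor$. Its coefficients are real. On $[0,\delta/6]$, Cauchy's estimates give

$$|\Psi-Q|\le\frac{N^2}{4}\sum_{k>n}2^{-k}\le\frac12.$$

Thus $|Q-\frac12|\le1$ on this interval. By Lemma 2(c),

$$\kappa\le Q'(0)\le\frac{12n^2}{\delta}\le\frac{48(\log_2N)^2}{\delta}\le\frac{100\ell^2}{\delta}.\qquad∎$$

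**Theorem 2.** If $\delta>100\ell^2/\kappa$, there exists $\Delta\in\mathbf\Delta_{\rm TI}(\delta)$ with the following property. For every initial state outside a proper subspace of $\mathbb R^N$, no signal $\hat x$ with $M\hat x$ bounded makes $Mx(t)\to0$ in (3).

*Proof.* Take $z$ and $p$ from Lemma 5. By Lemma 1(b), choose $\Delta\in\mathbf\Delta_{\rm TI}(\delta)$ with $\Delta_{ij}(s_k)=z_{ij}$ for all $i,j,k$. Suppose that $M\hat x$ is bounded and $Mx(t)\to0$. Since $p^TM=p^T$, transforming (3) gives

$$s\,p^T\widetilde{Mx}(s)-p^Tx(0)=-\beta\,p^TL_{\Delta(s)}\widetilde{M\hat x}(s),\qquad\operatorname{Re}s>0. \tag{14}$$

At $s=s_k$ the right side vanishes. The ratio $|s_k|/\operatorname{Re}s_k$ is constant, so the first term tends to zero by (1). Hence $p^Tx(0)=0$, which confines $x(0)$ to a proper subspace. ∎

Define two margins:

- $\delta_*$ is the supremum of the $\delta$ for which the event-triggered protocol, with some fixed parameters, reaches consensus for all $\Delta\in\mathbf\Delta_{\rm TV}(\delta)$ and all initial states.
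- $\delta^*$ is the supremum of the $\delta$ such that, for each $\Delta\in\mathbf\Delta_{\rm TI}(\delta)$ and each initial state, *some* broadcast signal yields consensus.

**Corollary 1.** On every connected undirected weighted graph,

$$\max\Big\{\frac1{7\ell^2\kappa},\frac1{\sqrt{2\chi}}\Big\}\le\delta_*\le\delta^*\le\frac{100\ell^2}{\kappa}. \tag{15}$$

If the designer may choose any connected spanning subgraph and any symmetric positive weights on it, the supremum of either margin lies between $1/(14\ell^2D)$ and $100\ell^2/D$.

*Proof.* Theorems 1 and 2 give (15). By Lemma 3, every admissible choice has $\kappa\ge D$, and a breadth-first spanning tree has $\kappa\le2D$. ∎

**Remark 2.** Theorem 2 covers every triggering rule and hold, and even centralized or noncausal choices of $\hat x$. It does assume that the receivers apply the symmetric weights in (3). It does not cover receiver-dependent gains or the removal of one direction of a link. The uncertainty used in its proof is irrational. For the continuous protocol a rational one suffices, by Lemma 5 and Lemma 6 below.

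### B. The Role of the Eigenratio

The logarithms in (15) leave open which networks have a margin independent of their size. Let $\bar L_z$ be the map induced by $L_z$ on $\mathbb C^N/\operatorname{span}\{\mathbf 1\}$, and let $\gamma(z)$ be the smallest real part of its eigenvalues. Then $-\gamma(z)$ is the logarithm of the spectral radius of $\exp(-\bar L_z)$. By Lemma 2(d), $\gamma(z(\zeta))$ is a continuous superharmonic function whenever $z(\zeta)$ is holomorphic.

**Lemma 6.** Suppose that the continuous protocol reaches consensus for all rational $\Delta\in\mathbf\Delta_{\rm TI}(\delta)$ and all initial states. Then $\gamma(z)>0$ whenever $|z|_\infty<\delta$.

*Proof.* Suppose that $\gamma(z)\le0$, and consider $\gamma(\zeta z)$ on the disc $|\zeta|<\delta/|z|_\infty$. It is positive at $0$ and nonpositive at $1$. By the minimum principle, it is negative on a nonempty open set.

Join $0$ to this set by a path in the disc that avoids the finitely many zeros of $\det\bar L_{\zeta z}$. At some point $z'=\zeta z$ on the path, $\bar L_{z'}$ has an eigenvalue $-\jmath\omega/\beta$ with $\omega\ne0$ real. Thus there is $p\ne0$ with $p^T\mathbf 1=0$ and $p^T(\jmath\omega I+\beta L_{z'})=0$.

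By Lemma 1(a), choose a rational $\Delta$ with $\Delta(\jmath\omega)=z'$. Equation (14) becomes

$$p^T(sI+\beta L_{\Delta(s)})\widetilde{Mx}(s)=p^Tx(0).$$

At $s=\jmath\omega+\epsilon$, the row vector on the left is $O(\epsilon)$. By (1), $p^Tx(0)=0$ for every real $x(0)$, a contradiction. ∎

**Theorem 3.** There is an absolute constant $C_0$ with the following property. Let the graph be unweighted, with degrees at most $d$, where $d\ge2$. If the continuous protocol reaches consensus for all rational $\Delta\in\mathbf\Delta_{\rm TI}(\delta)$ and all initial states, then

$$\delta\ln\chi\le C_0\ln d. \tag{16}$$

Consequently, a family of unweighted graphs of bounded degree admits a common such $\delta>0$ if and only if its eigenratios are bounded.

*Proof.* Necessarily $\delta<1$, because $\Delta_{ij}=-1$ freezes the network. Call $\phi\in\mathbb C^N$ *$t$-Lipschitz* if $|\phi_i-\phi_j|\le t$ on every edge. Write $\gamma[\phi]=\gamma(z)$ for $1+z_{ij}=\exp((\phi_j-\phi_i)/2)$. If $\phi$ is $\delta$-Lipschitz, then $|z|_\infty\le\mathrm e^{\delta/2}-1<\delta$, so $\gamma[\phi]>0$ by Lemma 6.

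For real $\phi$, the matrix $L_z$ is self-adjoint for the node masses $w_i=\mathrm e^{\phi_i}$. Hence

$$\gamma[\phi]=\min_{y\ \text{nonconstant}}\frac{\mathcal E_\phi(y)}{\min_c\sum_iw_i(y_i-c)^2},\qquad\mathcal E_\phi(y)=\sum_{\text{edges }\{i,j\}}\sqrt{w_iw_j}\,(y_i-y_j)^2. \tag{17}$$

Let $m(t)$ be the minimum of $\gamma[\phi]$ over real $t$-Lipschitz $\phi$. It is attained by compactness modulo constants, and $0<m(t)\le\lambda_2$. We compare $m(\delta/2)$ with $m(\delta/4)$ in two ways.

*Step 1: Robustness prevents a large decrease.* Let $\phi$ be real and $\delta/2$-Lipschitz. The function $\zeta\mapsto\gamma[2\zeta\phi]$ is positive and superharmonic on the unit disc, and it is at least $m(\delta/4)$ on $[-\frac14,\frac14]$. Let $c_0>0$ be the harmonic measure of this segment, seen from $\frac12$, in the disc with the segment removed. The minimum principle gives $\gamma[\phi]\ge c_0m(\delta/4)$. Therefore

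$$m(\delta/2)\ge c_0\,m(\delta/4). \tag{18}$$

*Step 2: A bottleneck.* Now let $\phi$ attain $m:=m(\delta/4)$, and write $w(U)=\sum_{i\in U}w_i$. Take an eigenvector $v$ for $m$, with its sign chosen so that $\{v>0\}$ has at most half of the total mass. Testing the eigenvalue equation against $y=v_+\ne0$ gives $\mathcal E_\phi(y)\le m\sum_iw_iy_i^2$.

For $k\in\mathbb Z$, put $y^k=\min\{(y-2^k)_+,2^k\}$. These are nondecreasing functions of $y$ with sum $y$, so $\sum_k\mathcal E_\phi(y^k)\le\mathcal E_\phi(y)$. Also,

$$\sum_iw_iy_i^2\le16\sum_k4^k\,w(\{y\ge2^{k+1}\}).$$

Hence, for some $k$, the function $h=2^{-k}y^k$ and the sets $U_1=\{h=1\}$ and $U_0=\{h=0\}$ satisfy

$$\mathcal E_\phi(h)\le16m\,w(U_1),\qquad w(U_0)\ge w(U_1)>0. \tag{19}$$

*Step 3: Deepening the bottleneck.* Let $\bar h$ be $h$ clipped to $[\frac13,\frac23]$. Let $\Sigma$ be the set of endpoints of edges across which $\bar h$ changes. Suppose that an integer $R\ge1$ satisfies

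$$576\,d^{3R}\lambda_2\le1. \tag{20}$$

Call $i\in U_0\cup U_1$ *near* if $\operatorname{dist}(i,\Sigma)<R$. From a near node $i$ there is a walk of at most $R$ edges along which $h$ varies by at least $\frac13$. Some edge $\{a,b\}$ of this walk has $|h_a-h_b|\ge1/(3R)$. Since $\phi$ is $\frac14$-Lipschitz,

$$w_i\le9R^2\mathrm e^{R/4}\sqrt{w_aw_b}\,(h_a-h_b)^2.$$

A ball of radius $R$ contains at most $2d^R$ nodes, so each edge is used by at most $2d^R$ near nodes. Moreover, $R^2\mathrm e^{R/4}\le4^R\le d^{2R}$. By (19) and (20), the near nodes have total mass at most

$$18d^{3R}\mathcal E_\phi(h)\le\tfrac12w(U_1).$$

Put $\psi_i=\frac\delta4\min\{\operatorname{dist}(i,\Sigma),R\}$, so that $\phi+\psi$ is $\delta/2$-Lipschitz. Since $\psi=0$ on $\Sigma$, we have $\mathcal E_{\phi+\psi}(\bar h)\le\mathcal E_\phi(h)$. Each of $U_0$ and $U_1$ has new mass at least $\frac12\mathrm e^{\delta R/4}w(U_1)$, and $\bar h$ equals $\frac13$ and $\frac23$ on these sets. For $\phi+\psi$ and $\bar h$, the denominator in (17) is therefore at least $\mathrm e^{\delta R/4}w(U_1)/36$. Hence

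$$m(\delta/2)\le576\,\mathrm e^{-\delta R/4}\,m(\delta/4).$$

Together with (18), this gives $\delta R\le4\ln(576/c_0)$.

Finally, let $R$ be the largest positive integer satisfying (20), or zero if there is none. Then

$$\chi\le2d/\lambda_2<1152\,d^{3R+4}\le d^{3R+15}.$$

This proves (16) with $C_0=12\ln(576/c_0)+15$. The last assertion follows from (16), condition (8) and Remark 1. ∎

**Remark 3.** Thus, among unweighted graphs of bounded degree, only expanders give the continuous first-order protocol a size-independent margin. On expanders, (8) gives the event-triggered protocol such a margin as well, with a size-independent $\alpha$. The bound (16) is proved for the continuous protocol. It also limits every certificate that uses only the inequalities $f_i\le0$, since $e=0$ satisfies them.

## V. Extension to General Linear Agents

Consider identical agents

$$\dot x_i=Ax_i+Bu_i,\qquad u_i=-\beta\sum_ja_{ij}(I+\Delta_{ij})(\hat y_i-\hat y_j), \tag{21}$$

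where $(A,B)$ is stabilizable and $B$ has full column rank. The uncertainties now act on vector signals, and $M$ acts on the node index. Consensus means $Mx(t)\to0$ and $M\hat y(t)\to0$.

Choose coordinates $x_i=(\xi_i,\xi_i')$ in which $B=[0\ \ I]^T$. By the Hautus test, the upper blocks of $A$ form a stabilizable pair. Hence there is an output $y_i=\xi_i'+K\xi_i$ for which

$$\dot\xi_i=A_{11}\xi_i+A_{12}y_i,\qquad\dot y_i=A_{21}\xi_i+A_{22}y_i+u_i, \tag{22}$$

with $A_{11}$ Hurwitz. Each agent computes $y_i$ from its state and broadcasts it by rule (4), with $e_i=\hat y_i-y_i$ and squared Euclidean norms.

**Theorem 4.** The following statements hold for the network (21).

(a) Under (7), there is $\beta_0$ such that, for every $\beta\ge\beta_0$, this protocol reaches consensus without Zeno behavior for all $\Delta\in\mathbf\Delta_{\rm TV}(\delta)$ and all initial states.

(b) If $A$ has an eigenvalue on the imaginary axis and $\delta>100\ell^2/\kappa$, there exist $\Delta\in\mathbf\Delta_{\rm TI}(\delta)$ and an initial state for which no broadcast signal $\hat y$ yields consensus.

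*Proof.* (a) Put $r_i=A_{21}\xi_i+A_{22}y_i$. Then (9) holds for $\hat y$ with the additional term $y^r=(sI+\beta L)^{-1}r$. On $[0,T]$, with constants independent of $\beta$, $T$, $\Delta$ and the initial state,

$$F(y^r)\le\frac{c_1}{\beta}\|Mr\|,\qquad\|Mr\|\le c_2\big(\|My\|+|x(0)|\big),$$

$$\|My\|\le\|M\hat y\|+\|e\|\le c_3F(\hat y)+N\sqrt{\mu/\nu}.$$

The first bound uses $\|M(sI+\beta L)^{-1}\|_\infty=1/(\beta\lambda_2)$, and the second uses the stability of $A_{11}$. Thus (10) holds with $0.96+c_1c_2c_3/\beta$ in place of $0.96$ and with a different additive constant. For large $\beta$, this bounds $F(\hat y)$ independently of $T$.

It follows that $u$, $My$ and $M\xi$ belong to $\mathcal L_2[0,T^*)$. If $T^*$ were finite, (21) would give $\dot y\in\mathcal L_2[0,T^*)$, which excludes accumulation as in Theorem 1. Hence $T^*=\infty$, and both $Mx$ and $M\dot x$ are in $\mathcal L_2$. Therefore $Mx(t)\to0$, and (5) gives $M\hat y(t)\to0$.

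(b) Take $z$ and $p$ from Lemma 5, and a vector $w\ne0$ with $w^TA=\jmath\omega w^T$. Use uncertainties that are scalar transfer functions times the identity. Put $\rho=M(w^Tx_i)_i$ and $\upsilon=M(w^TB\hat y_i)_i$. If consensus is reached, both signals are bounded and tend to zero, and

$$(s-\jmath\omega)p^T\tilde\rho(s)-p^T\rho(0)=-\beta\,p^TL_{\Delta(s)}\tilde\upsilon(s).$$

If $\omega=0$, choose $\Delta$ by Lemma 1(b) and let $s=s_k\to0$. If $\omega\ne0$, choose $\Delta(\jmath\omega)=z$ by Lemma 1(a) and let $s=\jmath\omega+\epsilon$, so that $p^TL_{\Delta(s)}=O(\epsilon)$. In both cases (1) gives $\sum_ip_iw^Tx_i(0)=0$, which fails for some real initial state. ∎

**Remark 4.** Integrator chains of any order and harmonic oscillators are covered by both parts. The required gain $\beta_0$ depends on the graph and on the agents, whereas the two bounds on the margin do not depend on the agents.

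## VI. Examples

The graphs below are unweighted unless stated otherwise.

*Paths.* On the path $1,\dots,N$, take $1+z_{ik}=\exp(\jmath\pi(k-i)/N)$ and $p_i=\exp(2\jmath\pi i/N)$. The products $p_i(1+z_{ik})$ are symmetric in $i$ and $k$, and the $p_i$ sum to zero. Thus (11) holds with $|z|_\infty\le\pi/N$. Since $\chi=\cot^2(\pi/2N)$, the proof of Theorem 2 and (15) give

$$\frac{\pi}{2\sqrt2\,N}\le\delta_*\le\delta^*\le\frac\pi N.$$

Here small phase mismatches accumulate along the path into a full turn.

*Grids and trees.* The square grid with $N$ nodes has $\chi<N$ and $D=2(\sqrt N-1)$, so $\delta^*\le50\ell^2/(\sqrt N-1)$. The complete binary tree has $\lambda_2\le2/(N-1)$ and $\lambda_N\ge3$, so $\chi\ge N$. Yet $\kappa=D\le3\ell$, which gives $\delta_*\ge1/(21\ell^3)$. For large $N$ the tree has the worse eigenratio and a far larger margin. In particular, $\ln\chi$ in (16) cannot be replaced by a positive power of $\chi$.

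*Adding links.* A star has $\kappa=2$. Join its leaves by a path whose weights tend to infinity. The current between the two ends then concentrates on this path, so eventually $\kappa\ge N-3$. The margin falls from at least $1/(14\ell^2)$ to at most $100\ell^2/(N-3)$, although $\lambda_2$ does not decrease and no effective resistance increases.

*Expanders.* On expanders of bounded degree, $\delta_*$ is bounded below, while $\kappa\ge D$ grows at least like $\ln N$. At least one logarithmic factor is therefore necessary in the upper bound of (15).

## VII. Conclusion

On every connected undirected weighted graph, the margin of the network (3) against nonreciprocal dynamic link uncertainties is the inverse electrical flow length, up to factors of order $\ln^2N$. The standard event-triggered protocol attains this order against time-varying uncertainties, and no choice of broadcast signals exceeds it against time-invariant ones.

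The two bounds differ by a factor of order $\ln^4N$, and the best exponents remain open. Directed graphs and heterogeneous agents are also left for further work.

## References

[1] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," *Automatica*, vol. 105, 2019.

[2] S. Zhang, Y. Lv, and Z. Li, "An operator-theoretic approach to robust event-triggered control of network systems with frequency-domain uncertainties," arXiv:2203.02363, 2022.

[3] S. Zhang and Z. Li, "Robust event-based control: Bridge time-domain triggering and frequency-domain uncertainties," arXiv:2203.02342, 2022.

[4] H. L. Trentelman, K. Takaba, and N. Monshizadeh, "Robust synchronization of uncertain linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[5] Z. Li and J. Chen, "Robust consensus of linear feedback protocols over uncertain network graphs," *IEEE Trans. Autom. Control*, vol. 62, 2017.

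[6] D. Zelazo and M. Bürger, "On the robustness of uncertain consensus networks," *IEEE Trans. Control Netw. Syst.*, vol. 4, 2017.

[7] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

[8] G. Barkai and I.-C. Morărescu, "How network perturbations distort agreement trajectories in LTI multi-agent systems," arXiv:2607.18913, 2026.

[9] L. Moreau, "Stability of continuous-time distributed consensus algorithms," in *Proc. IEEE Conf. Decision and Control*, 2004.

[10] J. Kelner and P. Maymounkov, "Electric routing and concurrent flow cutting," *Theoret. Comput. Sci.*, vol. 412, 2011.

[11] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2018.

[12] G.-C. Rota, "An 'Alternierende Verfahren' for general positive operators," *Bull. Amer. Math. Soc.*, vol. 68, 1962.

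[13] E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton Univ. Press, 1970.

[14] R. A. Howard, *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[15] Z. Chen, K. Liu, and E. Vigoda, "Spectral independence via stability with applications to Holant-type problems," in *Proc. IEEE Symp. Foundations of Computer Science*, 2021.

[16] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity*, vol. 4, 1994.

[17] V. G. Maz'ya, *Sobolev Spaces*. Springer, 1985.

[18] Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, and S. Phillips, "Biased random walks," *Combinatorica*, vol. 16, 1996.

[19] D. Williams, *Probability with Martingales*. Cambridge Univ. Press, 1991.

[20] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[21] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
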